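# Sparse Block Models and the Limits of Linear Ranking by Landing Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized PageRank, the heat kernel and Fisher's linear discriminant all expand a seed set by ranking nodes with a weighted sum of random walk landing probabilities. Kloumann, Ugander and Kleinberg derived weights for dense block models, and found in simulations that covariance-adjusted weights keep pace with belief propagation. We prove a lower bound for this whole family at constant average degree. Take two equal blocks with edge probabilities $c_{in}/n$ and $c_{out}/n$, both constants positive, at most $n^{1-\delta}$ seeds for a fixed $\delta>0$, and walks of at most $(\log n)^{1.1}$ steps. Then with high probability every halfspace in the space of landing probabilities contains equally many nodes of the two blocks, up to $o(n)$. The weights may have any signs and may be fitted to the true labels. The bound holds arbitrarily far above the Kesten–Stigum threshold, where non-backtracking walks of length $O(\log n)$ are known to detect the blocks.

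## 1 Introduction

In seed set expansion we are shown a few members of a community and asked to rank the remaining nodes. A common approach starts a random walk at the seeds, records the probability $r_k^v$ that it is at $v$ after $k$ steps, and sorts the nodes by $\sum_k w_kr_k^v$. Kloumann, Ugander and Kleinberg [1] treated the choice of $w$ as a classification problem. They proved that in a dense two-block model the direction between the block centroids is personalized PageRank. They then corrected this direction for covariance, and the resulting linear rule appeared to reach the same resolution limit as belief propagation. They left sparse models open, and asked whether non-backtracking walks might do better.

Later guarantees mostly assume growing degrees. This includes the mean-field analyses of PageRank in [2, 3] and the work of Li, Chien and Milenkovic [4], who treat general weights at degree $\omega(\log n)$. In sparse models, Banerjee, Deka and Olvera-Cravioto [5] study PageRank on directed graphs through a local limit, and Ghandali [6] compares it with path counts after replacing degrees by their mean. On the negative side, local algorithms fail when a vanishing fraction of labels is known [7]. Dangling paths are also understood to spoil the leading eigenvectors of the walk matrix [8, 9].

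Neither obstruction settles the question. Walks longer than the diameter are not local, and signed weights can suppress unwanted eigenvalues. On a regular graph, signed weights even reproduce non-backtracking walk counts exactly. In the sparse block model, non-backtracking walks of length $O(\log n)$ detect the blocks everywhere above the Kesten–Stigum threshold [10]; see also [11, 12]. Could well-chosen weights on long ordinary walks do the same, at least when the signal is very strong?

We show that no weights on the first $(\log n)^{1.1}$ steps do. Each weight vector has a natural scale, and we compare two effects against it. Changing the block of a node moves its score by a tiny fraction of that scale. Changing the lengths of certain long paths of degree-two nodes, far from the node, moves the score by much more. These paths respond at every frequency in the spectrum of the walk, so the weights cannot filter them out.

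## 2 Linear Discriminant Functions for Sparse Block Models

Let the blocks $V_+$ and $V_-$ have $n/2$ nodes each, and let $\sigma_v=\pm1$ be the block of $v$. The undirected graph $G$ has independent edges, with probability $c_{in}/n$ inside a block and $c_{out}/n$ across. Put
$$d=\frac{c_{in}+c_{out}}2,\qquad \theta=\frac{c_{in}-c_{out}}{c_{in}+c_{out}},\qquad d_v=\max(\deg v,1).$$
The Kesten–Stigum threshold is $d\theta^2=1$. The walk starts at a uniform node of a seed set $S$, and $r^v=(r_1^v,\dots,r_K^v)$ is the vector of landing probabilities at $v$.

**Proposition 1.** *Fix $c_{in},c_{out}>0$ and $0<\delta\le1$. Let $S$ be chosen before the edges are drawn, with $1\le|S|\le n^{1-\delta}$, and let $K=\lfloor(\log n)^{1.1}\rfloor$. Then*
$$\sup_{w\in\mathbb R^K,\ w_0\in\mathbb R}\ \Big|\frac1n\sum_v\sigma_v\,\mathbf 1\{w^Tr^v>w_0\}\Big|\longrightarrow0$$
*in probability. The same holds with $r^v/d_v$ in place of $r^v$.*

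If $d\le1$, the expected number of nodes within distance $K$ of $S$ is at most $(K+1)|S|=o(n)$, and the claim follows. We assume $d>1$.

### 2.1 Landing Probabilities as Power Series

Write $\lambda=\log n$ and, ignoring rounding,
$$R=\lambda^{0.99},\quad h=\lambda^{0.84},\quad m=\lambda^{0.83},\quad \varepsilon=e^{-m\log^2\lambda},\quad L=e^{\lambda^{0.97}},\quad \eta=e^{-\lambda^{0.98}}.$$
We write $X\lesssim X'$ for $X\le\lambda^{O(1)}X'$. We will often use
$$\lambda^{O(h)}\le L,\qquad \lambda^{O(R)}=n^{o(1)},\qquad \lambda^{O(m)}\varepsilon\to0,\qquad L^{O(1)}|\theta|^{R/4}\ll\eta\ll L^{-O(1)}.$$

For a graph with adjacency matrix $A$ and $D=\operatorname{diag}(d_v)$, define formal power series
$$M=(1+\zeta^2)D-2\zeta A,\qquad Q=M^{-1},\qquad \psi=Q\mathbf 1_S/|S|.$$
For $v\notin S$ we have $d_v\psi_v=\sum_kr_k^v(2\zeta)^k/(1+\zeta^2)^{k+1}$. By triangularity, each $w$ gives a linear functional $Y$, vanishing on multiples of $\zeta^{K+1}$, such that $w^Tr^v=d_vY(\psi_v)$.

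Let $|g|$ be the sum of the absolute values of the coefficients of $g$ up to degree $K$. Define the Hilbert seminorm
$$\|g\|^2=\sum_{k\ge0}Y(\zeta^kg)^2.$$
Then $|Y(g)|\le\|g\|$, and $\|gf\|\le|g|\,\|\zeta^kf\|$ whenever $\zeta^k$ divides $g$. Call $g$ *tame* if $|g|,|1/g|\le L^{O(1)}$. The *load* of a node is $\Omega(u)=1/Q_{uu}$, or $0$ if $u$ is isolated.

We use three standard resolvent facts (compare [13]).

**(F1)** The coefficient of $\zeta^k$ in $Q$ is $D^{-1/2}U_k(D^{-1/2}AD^{-1/2})D^{-1/2}$, where $U_k$ is the Chebyshev polynomial of the second kind. Its operator norm is at most $k+1$. Hence $\sum_y|Q_{xy}|^2\lesssim1$ and $\sum_x\|(Qb)_x\|^2\lesssim\sum_x\|b_x\|^2$. The same holds for inverses of principal submatrices of $M$. If degrees are $\lesssim1$, Schur's formula also gives $|1/Q_{xx}|\lesssim1$ for all these inverses.

**(F2)** Glue a graph, at its node $u$, onto a non-isolated node $x$ of another graph. Eliminating the added nodes adds $\Omega(u)$ to $M_{xx}$. If $x$ separates $y$ from $z$, then $Q_{yz}=Q_{yx}Q_{xz}/Q_{xx}$.

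**(F3)** $Q_{xy}$ is the sum over simple paths $x=x_0,\dots,x_l=y$ of $(2\zeta)^l\prod_{i=0}^lQ^{(i)}_{x_ix_i}$. Here $Q^{(i)}$ inverts $M$ with $x_0,\dots,x_{i-1}$ deleted.

With high probability, $G$ has degrees at most $\lambda$, and for all $k$ every ball of radius $k$ has at most $\lambda^2d^k$ nodes. These bounds follow from the usual branching process comparison, as in [12].

### 2.2 A Tree Model

Let $\mathcal T_\ell$ be a Galton–Watson tree with root $o$ and offspring law $\min(\mathrm{Poisson}(d),\lambda)$, cut at depth $\ell$. Its nodes at depth $\ell$ are *tips*. For a tip $t$, let $g_t$ be the entry $Q_{ot}$ computed in $\mathcal T_\ell$ alone. By (F1) and (F3), the series $g_t/\zeta^\ell$ and its inverse have $|\cdot|\le\lambda^{O(\ell)}$.

Fix a *host* graph $H$ on $V_+\cup V_-$, with its own $\psi$ and $\Omega$. The *tree model* at depth $\ell$ is built as follows.

1. Each tip of $\mathcal T_\ell$ draws $e$ uniformly from $\{1,\dots,30m\}$ and branches for $e$ more generations. The nodes of that last generation are *ports*. Call the resulting tree $T$.
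2. The root gets a uniform label. Each child keeps its parent's label with probability $(1+\theta)/2$.
3. Each port $i$ draws an independent uniform node $u_i$ of $H$ from the block given by its label.

Let $\hat\psi=x_o$, where $x$ solves
$$(M_Tx)_i+\Omega(u_i)x_i=\Omega(u_i)\psi_{u_i}\ \text{ at ports},\qquad (M_Tx)_y=0\ \text{ elsewhere}.\tag{1}$$
By (F2), $\hat\psi=\sum_iQ_{oi}\Omega(u_i)\psi_{u_i}$, where $Q$ now refers to $T$ with a private copy of $H$ glued to each port.

**Lemma 1 (Planting).** *Let $N\lesssim1$ and $\ell\le2R$. Explore $G$ from $N$ independent uniform roots to depth $\ell$, with random extensions as in step 1. Let $H$ be $G$ without the explored edges. Up to a relabeling that preserves blocks and fixes seeds, the outcome can be coupled, with failure probability $n^{-\Omega(1)}$, to a block model $H$ with $N$ independent tree models over it. On success the explored trees are disjoint and seed-free, and port $i$ is the node $u_i$.*

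A *test function* $\varphi(u)$ is the indicator of a block times at most two factors $1/(\omega+\Omega(u))$. Each $\omega$ is the load of a non-isolated node in some graph with degrees at most $3\lambda$. Call $H$ *diffuse* if its degrees are at most $\lambda$ and $|(Q\varphi)_x|\le L$ for all nodes $x$ and all test functions.

**Lemma 2 (No focusing).** *A block model graph is diffuse with probability $1-O(1/n)$.*

Let $p(g,\tau)$ be the fraction of host nodes with $\|g\psi_u\|>\tau$. Define the random variable
$$Z_\ell(k,\tau)=\sum_{\text{tips }t\text{ of }\mathcal T_\ell}p(\zeta^kg_t,\tau).$$
We call $\tau\ge0$ a *scale* of $(H,w)$ at depth $\ell$ if

- **(S1)** $\Pr(Z_\ell(3h,\tau)\ge2\varepsilon)\le\varepsilon$, and
- **(S2)** $\tau=0$ or $\Pr(Z_{\ell-h}(2h,\tau/L^2)\ge\varepsilon/2)\ge\varepsilon$.

The next lemma finds a scale for $G$ itself, with room to spare.

**Lemma 3 (Scales exist).** *With high probability, either the components meeting $S$ have $o(n)$ nodes in total, or the following holds with host $G$. For every $w$ there are $\ell\in[R+h,2R]$ and $\tau\ge0$ such that $\Pr(Z_\ell(3h,\tau)\ge\varepsilon)\le\varepsilon$ and, if $\tau>0$, $\Pr(Z_{\ell-h}(2h,\tau/(2L))\ge\varepsilon)>\varepsilon$.*

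In the last two lemmas $H$ is diffuse and $\tau$ is a scale of $(H,w)$ at a depth $\ell\in[R+h,2R]$. The error terms are uniform in all of these.

**Lemma 4 (The label has little effect).** *The tree models with root labels $+$ and $-$ can be coupled on the same unlabeled tree so that $\|\hat\psi^+-\hat\psi^-\|\le\eta\tau$ with probability $1-o(1)$.*

**Lemma 5 (The score is spread out).** *Let $\tau>0$. Uniformly over thresholds $\vartheta$ that depend only on the root degree, the probability that $T$ has a port and $|Y(\hat\psi)-\vartheta|\le\eta\tau$ is $o(1)$.*

The appendices prove the five lemmas. We first deduce the proposition from them.

### 2.3 From Trees to All Halfspaces

*Proof of Proposition 1.* Fix $\nu>0$. When degrees are at most $\lambda$, every coordinate of $r^v$ or $r^v/d_v$ is a multiple of $1/(|S|(\lambda!)^{K+1})$ in $[0,1]$. Halfspaces have VC dimension $K+1$. By Sauer's lemma, a fixed family $\mathcal N$ of $\exp(\lambda^{O(1)})$ pairs $(w,w_0)$ therefore realizes all halfspaces on this grid. Put $N=\lambda\log|\mathcal N|$ and $\vartheta=w_0/d_o$, or $\vartheta=w_0$ for normalized scores.

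*Step 1: the tree models are balanced.* Fix $\ell$, a member of $\mathcal N$, and a diffuse $H$ that has a scale at depth $\ell$. The scales are bounded, by (S2). Choose one, $\tau_H$, that is at least half their supremum. Let $I$ indicate that $Y(\hat\psi)>\vartheta$. Let $B$ indicate the event of Lemma 5 for $\tau_H$, with $B=0$ if $\tau_H=0$. Lemmas 4 and 5 give $\mathbb EB=o(1)$ and $\mathbb E\sigma_oI=o(1)$. By Hoeffding's inequality, $N$ independent tree models satisfy
$$|\operatorname{avg}\sigma_oI|+\operatorname{avg}B\le\nu/4\tag{2}$$
except with probability $e^{-\Omega(N)}$.

Call $u,u'$ *remote* if their distance in $H$ is at least $3R$ and $|Q^H_{uu'}|\le n^{-1/4}$. By (F1), each node is remote from all but $n^{1/2+o(1)}$ others. Run the exploration of Lemma 1 once for each $\ell\in[R+h,2R]$. By a union bound, with high probability the following hold for every $\ell$:

- the coupling succeeds and $H$ is diffuse;
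- all ports are pairwise remote;
- (2) holds for every member of $\mathcal N$ for which $H$ has a scale at depth $\ell$.

*Step 2: an unbalanced halfspace.* Condition on a graph $G$ that satisfies the degree and ball bounds and the second alternative of Lemma 3. (Under the first alternative the claim is immediate.) Suppose some member of $\mathcal N$ has imbalance greater than $\nu$. Take its $\ell$ and $\tau$ from Lemma 3. With conditional probability $1-o(1)$, its imbalance on the $N$ roots exceeds $\nu/2$.

The tree $\mathcal T_\ell$ has at least $d^\ell/2$ tips with probability bounded below. So Lemma 3 implies that all but a fraction $2\varepsilon d^{-\ell}$ of the nodes satisfy
$$\|\zeta^{\ell+3h}\psi^G_u\|\le\lambda^{O(R)}\tau.\tag{3}$$
The exploration meets an exception with probability at most $2N\varepsilon\lambda^2d^{30m}=o(1)$. It remains to show that these events are incompatible with those of Step 1.

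*Step 3: comparison.* For a port $u$ in the explored tree $T$, put $j_u=(M_T\psi^G)_u$. By (3), $\|\zeta^{3R}j_u\|\le n^{o(1)}\tau$. Splitting the edges of $G$ between $H$ and the trees gives, for $u$ not isolated in $H$,
$$\psi^G_u=\psi^H_u-\sum_{\text{ports }u'}Q^H_{uu'}j_{u'}.\tag{4}$$
Each term with $u,u'$ remote has seminorm at most $n^{-1/4+o(1)}\tau$. Thus $\|\psi^G_u-\psi^H_u\|\le n^{-1/5}\tau$ for all but $n^{1/2+o(1)}$ nodes. There are at most $n^{o(1)}$ tips, so $2\tau$ is a scale of $(H,w)$. In particular (2) applies, and $\tau_H\ge\tau$.

At a port $u$ that is not isolated in $H$, multiply (4) by $\Omega(u)$. This shows that $\psi^G$ satisfies the equation (1) at $u$, up to an error of seminorm $n^{-1/4+o(1)}\tau$. The other equations of (1) hold exactly. By (F1), each root has $|Y(\psi^G_o)-Y(\hat\psi)|\le\eta\tau_H$, and both values are zero if its tree has no port. So whenever $B=0$, the root lies in the halfspace exactly when $I=1$. Now (2) bounds the imbalance on the roots by $\nu/4$, a contradiction. ∎

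The supremum in Proposition 1 is taken after the graph is drawn. It therefore covers truncated PageRank and heat kernel scores, Lin-SBMRank [1] with true or estimated parameters, and weights learned from the labels.

Some limit on the number of seeds is necessary. If $S$ consists of $\gamma n$ nodes of $V_+$, the halfspace $r_1>0$ contains limiting fractions $1-e^{-\gamma c_{in}}$ and $1-e^{-\gamma c_{out}}$ of the two blocks.

## 3 Discussion

At constant degree, with at most $n^{1-\delta}$ seeds and $(\log n)^{1.1}$ steps, optimizing the weights gains nothing asymptotically over a random ranking. Improvements in this range must change the walk or use a nonlinear rule. The result does not conflict with the simulations of [1] on 128 nodes. Our proof uses long paths of degree-two nodes, which appear only in enormous graphs when $d$ is large.

Two questions remain open here. Does the bound persist for much longer walks? We did not optimize the exponent $1.1$, but several steps need $K\ll\log^2n$. And does the quadratic discriminant of [1] fail as well?

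## Appendix A. Proofs for the Random Graph

### A.1 Proof of Lemma 1

Explore one node at a time, stopping if the offspring cap is exceeded. At most $n^{o(1)}$ nodes are met. At each step the numbers of new neighbors in the two blocks are within $n^{-1+o(1)}$ in total variation of independent Poisson variables with means $c_{in}/2$ and $c_{out}/2$. The chance of exceeding the cap, or of meeting a seed or an earlier node, is at most $n^{-\delta+o(1)}$. This couples the trees.

Given the exploration, $H$ is a block model conditioned on the explored non-ports being isolated. Impose these conditions one at a time, and let $x$ be the next node. Consider the nodes in the block of $x$ other than seeds, ports and nodes already conditioned. Let $X$ count the isolated ones among them. Up to permutations of these nodes, isolating $x$ reweights the law by $X/\mathbb EX$. Since $\mathbb EX=\Theta(n)$ and $\operatorname{Var}X=O(n)$, each condition costs $O(n^{-1/2})$ in total variation.

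Without the conditions, symmetry makes the ports uniform distinct non-seeds in their blocks. This is within $n^{-\delta+o(1)}$ of independent uniform choices. ∎

### A.2 Proof of Lemma 2

The coefficients of $1/\omega$ up to degree $K$ are bounded by $K+1$ and have denominators dividing $((3\lambda)!)^{K+1}$. So there are $\exp(\lambda^{O(1)})$ test functions modulo $\zeta^{K+1}$. Fix one and put $W=Q\varphi$. By Markov's inequality, it suffices to bound the $L^q$ norm of $\max_x|W_x|$ by $\lambda^{O(\sqrt K)}$, where $q$ is a large fixed power of $\lambda$.

Some degree exceeds $q\lambda^2$ with probability at most $e^{-q\lambda^2}$, and all quantities below are always at most $n^{O(1)}$. That event contributes negligibly to $L^q$ norms, so we make our estimates for degrees $\lesssim1$. Let $|\cdot|_k$ denote the coefficient norm up to degree $k$, and let $X_k=\max_x|W_x|_k$, with $X_k=0$ for $k<0$.

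Change the edges inside a set $U$, and mark the new quantities with primes. With $E=M'-M$,
$$Q'=Q-Q(E-EQ'E)Q.$$
Each factor of $\varphi(u)$ is a diagonal entry $\tilde Q_{uu}$ for $H$ with a graph glued at $u$, and $\tilde Q_{uy}=Q_{uy}\tilde Q_{uu}/Q_{uu}$ for $y\in H$. The same identity thus gives $|\varphi'(u)-\varphi(u)|\lesssim|U|^{O(1)}\sum_{y\in U}|Q_{uy}|^2$. Together,
$$|W'_x-W_x|_k\lesssim|U|^{O(1)}\sum_{y\in U}\Big(|Q_{xy}|\big(1+\max_{z\in U}|W_z|_{k-\operatorname{dist}(x,U)}\big)+\sum_u|Q_{xu}||Q_{uy}|^2\Big).\tag{5}$$

Fix $x$ and $b=\lceil\sqrt K\rceil$. Let $\mathcal E$ reveal all edges at nodes at distance less than $b$ from $x$.

*The conditional mean.* Let $W^\circ$ be computed with the revealed edges deleted. Apply (5) to restoring them, with $U$ the ball of radius $b$. This gives $|W_x|\le\lambda^{O(b)}(1+\sum_{y\in U}|W^\circ_y|)$. The interior nodes of $U$ are isolated after the deletion, so they have $|W_y^\circ|\lesssim1$. Given $\mathcal E$, all other nodes of a block are exchangeable, and $\sum_y|W^\circ_y|^2\lesssim n$ by (F1). Hence $|\mathbb E[W_x\mid\mathcal E]|\le\lambda^{O(b)}$.

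*The fluctuation.* We use Theorem 2 of Boucheron, Bousquet, Lugosi and Massart [14]. If $F$ is a function of independent variables, $F^{(e)}$ is its value after resampling variable $e$, and $q\ge2$, then
$$\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\|\sqrt{\mathcal V}\|_{L^q},\qquad \mathcal V=\sum_e\mathbb E\big[(F-F^{(e)})^2\mid\text{the original variables}\big].$$
Apply this, given $\mathcal E$, to a coefficient of $W_x$ of degree at most $k$. An unrevealed pair is at distance at least $b$ from $x$. Resampling changes a non-edge with probability $O(1/n)$, so the pairs at any one node have total change probability $\lesssim1$. By (F1) and Schur's test, the matrix $(|Q_{uy}|^2)$ has operator norm $\lesssim1$. So (5) gives $\mathcal V\lesssim(1+X_{k-b})^2$.

Taking the maximum over $x$ costs a factor $n^{1/q}\le e$. We obtain
$$\|X_k\|_{L^q}\le\lambda^{O(b)}+\lambda^{O(1)}\|X_{k-b}\|_{L^q}.$$
Iterating $O(\sqrt K)$ times proves the bound. ∎

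### A.3 Proof of Lemma 3

Put $k_*=\log_d(n/|S|)$ and $k=k_*-R+h/3$. Until it has met $nd^{-R/2}$ nodes, breadth-first search from $S$ dominates a branching process with mean $d(1-2d^{-R/2})$ and bounded variance. The standard comparison shows that, with high probability, either the components meeting $S$ have $o(n)$ nodes or at least $|S|d^k/\lambda$ nodes lie within distance $k$ of $S$. Assume the latter.

Put $k'=k+R/4$. Suppose a node has two simple paths of length at most $k'$ to $S$. Then the longer one leaves the shorter one and either rejoins it or ends at a seed. The expected number of such nodes is
$$\lesssim(|S|d^{k'})^2/n=nd^{-3R/2+2h/3}.$$
So with high probability at least $nd^{-R}$ nodes $u$ have exactly one such path, and its length $l$ is at most $k$.

For these nodes, (F3) gives $|S|\psi_u=\zeta^l(U+\zeta^{R/4}E)$ modulo $\zeta^{K+1}$, with $|U|,|1/U|,|E|\le\lambda^{O(\lambda)}$. The Neumann series for the inverse of the bracket has $O(K/R)$ relevant terms. Hence, for every $w$ and every tip of $\mathcal T_R$,
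$$\|\zeta^{2h}g_t\psi_u\|\ge\lambda^{-O(\lambda K/R)}\,\tau_*,\qquad\text{where }\tau_*=\|\zeta^{k_*+7h/3}\|.\tag{6}$$

Let $\tau_0$ be the least $\tau\ge0$ with $\Pr(Z_R(2h,\tau)\ge\varepsilon)\le\varepsilon$. For $1\le j\le R/h$, define $\tau_j$ in the same way from $Z_{R+jh}(3h,\tau)$. The minima exist by right continuity. Since $\mathcal T_R$ has at least $d^R/2$ tips with probability bounded below, (6) gives $\tau_0\ge\lambda^{-O(\lambda K/R)}\tau_*$.

Now let $\ell=R+jh$ with $j\ge1$. At most a fraction $\lambda^2d^{-\ell-h/3}$ of the nodes lie within distance $k_*-\ell-h/3$ of $S$. For every other node, $\zeta^{3h}g_t\psi_u$ is divisible by $\zeta^{k_*+8h/3}$, so its seminorm is $\lesssim\tau_*$. Since $\lambda^2d^{-h/3}<\varepsilon^2$, Markov's inequality gives $\tau_j\lesssim\tau_*$.

Finally, $L^{R/h}=\exp(\lambda^{1.12})$ exceeds $\lambda^{O(\lambda K/R)}=\exp(O(\lambda^{1.11}\log\lambda))$. So some $j\ge1$ has $\tau_j\le L\tau_{j-1}$. Take $\ell=R+jh$ and $\tau=\tau_j$, and use that $Z_{\ell-h}(2h,\cdot)\ge Z_{\ell-h}(3h,\cdot)$. ∎

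## Appendix B. Proofs for the Tree Model

### B.1 The Coefficients

Glue arbitrary graphs of degree $\lesssim1$ to the tips of $\mathcal T_\ell$. Let $Q^y$ invert the restriction of $M$ to $y$ and everything below it, and let $q_y=Q^y_{yy}$. Bars denote values in $\mathcal T_\ell$ alone. By (F3), for a tip $t$ below $y$,
$$Q^y_{yt}=\bar Q^y_{yt}\prod_{x\text{ on the path from }y\text{ to }t}q_x/\bar q_x.\tag{7}$$
Above the tips, $q_x^{-1}=(1+\zeta^2)d_x-4\zeta^2\sum_{\text{children }x'}q_{x'}$. So at depth $\ell-k$ we have $q_x/\bar q_x=1+\zeta^{2k}e_x$, with $|\zeta^{2k}e_x|\lesssim1$. When the product in (7) is expanded, only terms with at most $\sqrt K+1$ corrections survive modulo $\zeta^{K+1}$. The same is true of its inverse. *The product is therefore tame*, even if its factors come from different gluings.

For a port $i$ below the tip $t(i)$, write $g_i=g_{t(i)}$ and $Q_{oi}=c_ig_i$. By (F2) and (7),
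$$c_i=\frac{\alpha_i}{\omega_i+\Omega(u_i)},\qquad|c_i|,|\alpha_i|\le L^{O(1)}.$$
Here $\omega_i$ is the load at $i$ when its copy of $H$ is removed, and $\alpha_i/\omega_i$ is the value of $c_i$ in that case. Neither depends on $u_i$.

Put $\beta_{ij}=\sum_y|\bar Q^y_{y,t(j)}|^2$, summed over the common ancestors $y$ of $t(i)$ and $t(j)$, where a node counts as its own ancestor. A tip has at most $\lambda^{30m}$ ports, so (F1) gives $\sum_j\beta_{ij}\le L$. We claim that
$$\text{changing }u_j\text{ changes }c_i,\ \alpha_i\text{ and }\omega_i\text{ by at most }L^{O(1)}\beta_{ij}\text{ in }|\cdot|.\tag{8}$$
If $t(i)=t(j)$, this holds because $\beta_{ij}\ge1$. Otherwise only the factors $q_y$ at common ancestors change in $c_i$. Each changes by the product of the old and new values of $Q^y_{yj}$ and the change of load. Both values are at most $L^{O(1)}|\bar Q^y_{y,t(j)}|$ by (7), so telescoping proves the claim for $c_i$ and for $\alpha_i/\omega_i$. The same resolvent identity handles the diagonal entry $1/\omega_i$, since $|Q_{ij}|\lesssim|Q^y_{yj}|$ at the last common ancestor $y$.

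### B.2 Proof of Lemma 4

*Step 1: truncation in the host.* For a port $i$, put
$$B_i=S\cup\{u:\|g_i\psi_u\|>L\tau\},\qquad p_i=|B_i|/n,\qquad y_i(u)=g_i\psi_u\mathbf 1\{u\notin B_i\}.$$
In $H$, the vector $My_i$ vanishes outside $B_i$ and its neighbors, and its entries have seminorm $\lesssim L\tau$. Write $y_i=Q(My_i)$. Then (F1) and diffuseness give, for every test function,
$$\frac1n\sum_u\|y_i(u)\|^2\le L^{O(1)}\tau^2p_i,\qquad\Big\|\frac1n\sum_u\varphi(u)y_i(u)\Big\|\le L^{O(1)}\tau p_i.\tag{9}$$
Thus the frequency of large values controls both the mean and the variance of the small ones.

By (S1) we may fix an unlabeled tree $T$ with $Z_\ell(3h,\tau)<2\varepsilon$. Then $\sum_ip(\zeta^{3h}g_i,\tau)\le2\varepsilon\lambda^{30m}=o(1)$. So under either root label, with high probability,
$$\|\zeta^{3h}g_i\psi_{u_i}\|\le\tau\quad\text{for all ports }i.\tag{10}$$

For $u\notin S$, the equation $(M\psi)_u=0$ gives $\|g\psi_u\|\le2(K+1)\max_{v\sim u}\|\zeta g\psi_v\|$. Hence every node of $B_i$ is within distance $3h$ of a seed or of a node with $\|\zeta^{3h}g_i\psi_v\|>\tau$. It follows that $\sum_ip_i\le L$.

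*Step 2: the coupling.* We use the percolation form of the broadcast process [15]. Open each edge with probability $|\theta|$. Across an open edge, multiply the label by the sign of $\theta$. Across a closed edge, draw a fresh uniform label, shared by the two models. Let $F$ be the set of ports in the open cluster of the root. Take $u_i^+=u_i^-$ for $i\notin F$, and draw them independently for $i\in F$.

Put $\pi_i=\min(1,\sum_{j\in F}\beta_{ij})$. Then $\pi_i=1$ on $F$, and $\mathbb E\pi_i\le L|\theta|^R$. By (8), the two versions of $c_i$, $\alpha_i$ and $\omega_i$ differ by at most $L^{O(1)}\pi_i$.

*Step 3: large terms.* Call $i$ large if $u_i^+$ or $u_i^-$ lies in $B_i$. Given the percolation and the labels, this has probability at most $4p_i$. So, except with probability $4L|\theta|^{R/2}$, no large port has its ancestor at depth $\ell-2h$ in the root cluster.

In that case each large port has $u_i^+=u_i^-$, and the factors of $c_i$ from that ancestor downward agree. The higher factors agree modulo $\zeta^{4h}$, so $\zeta^{4h}$ divides $c_i^+-c_i^-$. By (10), the large ports contribute at most $L^{O(1)}\tau\sum_{i\text{ large}}\pi_i$ to $\|\hat\psi^+-\hat\psi^-\|$. This bound has expectation at most $L^{O(1)}|\theta|^R\tau$.

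*Step 4: small terms.* The rest of the difference is $\sum_i\xi_i$, where
$$\xi_i=c_i^+\Omega(u_i^+)y_i(u_i^+)-c_i^-\Omega(u_i^-)y_i(u_i^-).$$
Condition on the percolation and the labels. The pairs $(u_i^+,u_i^-)$ are then independent. Let $\mathbb E_i$ average over pair $i$. We claim that
$$\|\mathbb E_i\xi_i\|\le L^{O(1)}\tau\pi_ip_i,\qquad \mathbb E\|\xi_i\|^2+\sum_{j\ne i}\mathbb E\|\xi_i-\mathbb E_j\xi_i\|^2\le L^{O(1)}\tau^2\pi_ip_i.\tag{11}$$

For the first bound, put $f^\pm=1/(\omega_i^\pm+\Omega)$, so that $\Omega f^\pm=1-\omega_i^\pm f^\pm$. If $i\in F$, apply (9) to each half of $\xi_i$. If $i\notin F$, apply it after writing
$$c_i^+-c_i^-=(\alpha_i^+-\alpha_i^-)f^++\alpha_i^-(\omega_i^--\omega_i^+)f^+f^-.$$
For the second bound, resampling pair $j$ changes the coefficients of the $y_i$ terms in $\xi_i$ by at most $L^{O(1)}\min(\pi_i,\beta_{ij})$. The squares of these bounds sum to at most $L^{O(1)}\pi_i$, and (9) applies again.

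Let $\chi_i=\xi_i-\mathbb E_i\xi_i$. For $i\ne j$, independence gives
$$\mathbb E\langle\chi_i,\chi_j\rangle=\mathbb E\langle\chi_i-\mathbb E_j\chi_i,\ \chi_j-\mathbb E_i\chi_j\rangle.$$
By Cauchy–Schwarz and (11), $\mathbb E\|\sum_i\chi_i\|^2\le L^{O(1)}\tau^2\sum_i\pi_ip_i$. Averaging over the percolation yields $\mathbb E\|\sum_i\xi_i\|\le L^{O(1)}|\theta|^{R/2}\tau$. Markov's inequality finishes the proof. When $\tau=0$, the same bounds show that the difference has seminorm zero with high probability. ∎

### B.3 Proof of Lemma 5

A *gadget* is an extension below a tip made of three paths meeting at a junction. The first has length $k_1$ and leads to the tip. The second has length $k_2$ and leads to the only port. The third has length $k_3$ and is a dead end. The lengths range over the box
$$k_1,k_3\in[m,10m],\qquad k_2\in(10m,20m].$$

**Claim.** *Suppose a gadget below the tip $t$ has its port attached to a non-isolated node $u$. Fix everything except its three lengths. Then the oscillation of $Y(\hat\psi)$ over the box is at least $L^{-O(1)}\|\zeta^hg_t\psi_u\|$.*

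*Step 1: the response of a gadget.* Put $s=1-\zeta^2$. Consider a path $0,\dots,k$ with load $\omega$ at node $k$, and let $\rho=(s-\omega)/(s+\omega)$. The homogeneous equations at nodes $1,\dots,k$ are solved by $j\mapsto\zeta^j+\rho\zeta^{2k-j}$. With $x=\rho\zeta^{2k}$, the path therefore presents the load $s(1-x)/(1+x)$ at node $0$. The ratio of the values at $k$ and at $0$ is $\zeta^k(1+\rho)/(1+x)$.

For the three arms write $z_i=\zeta^{k_i}$ and $x_i=\rho_iz_i^2$. Here $\rho_3=1$, and $\rho_1,\rho_2$ do not depend on the lengths. The three loads sum to $s\Delta/\prod_i(1+x_i)$, where
$$\Delta=(3+x_3)+(x_1+x_2)(1-x_3)-x_1x_2(1+3x_3).$$
If $\omega$ is the load at $t$ without the gadget, we obtain
$$Q_{t,\text{port}}=\frac{(1+\rho_1)(1+\rho_2)}s\cdot\frac{z_1z_2(1+x_3)}\Delta,$$
$$Q_{tt}=\frac1{s+\omega}\Big(1+(1+\rho_1)\frac{z_1^2(3x_2x_3+x_2+x_3-1)}\Delta\Big).$$
By Schur's formula at $t$, the contribution of all other ports to $\hat\psi$ is an affine function of $Q_{tt}$. Hence
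$$\hat\psi=\Phi_0+\Phi\,\frac{z_1z_2(1+x_3)}\Delta+\Phi'\,\frac{z_1^2(3x_2x_3+x_2+x_3-1)}\Delta,\tag{12}$$
where $\Phi_0,\Phi,\Phi'$ do not depend on the lengths, and
$$\Phi=(Q_{ot}/Q_{tt})(1+\rho_1)(1+\rho_2)s^{-1}\Omega(u)\psi_u.$$
Modulo $\zeta^{K+1}$, adding $s$ to a load amounts to attaching a very long path. So $1+\rho_1$ and $1+\rho_2$ are tame by (F1). With (7), $\Phi$ is a tame multiple of $g_t\psi_u$.

Expanding (12) gives
$$Y(\hat\psi)=\text{const}+\sum_{a\ge1,\ b,j\ge0}\kappa_{abj}\,f_{ab}(ak_1+bk_2+2jk_3).\tag{13}$$
The $\kappa_{abj}$ are the Taylor coefficients of the two rational functions of $(x_1,x_2,x_3)$. The first function supplies odd $a,b$, and the second supplies even $a,b$. Each $f_{ab}(l)$ equals $Y(\zeta^lC_{ab})$, where $C_{ab}$ is $\Phi$ or $\Phi'$ times powers of $\rho_1$ and $\rho_2$. In particular $f_{11}(l)=Y(\zeta^l\Phi)$.

Every $f_{ab}(l)$ vanishes for $l>K$, so only terms with $a+b+j\le J:=K/m=\lambda^{0.27}$ matter. Their coefficients are at most $e^{O(J)}$ in size and are integer multiples of $3^{-J-1}$.

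For $a=b$, the relevant coefficient in $x_1,x_2$ is a polynomial of degree at most $a$ in $1/(3+x_3)$. So for $j\ge1$, $(-3)^j\kappa_{aaj}$ is a polynomial $P_a(j)$ of degree less than $a$. For $a=1$ it is the constant $-2/3$.

*Step 2: isolating one term.* Let $O_*$ be the oscillation. Call $(a,l)$ *admissible* if $P_a\not\equiv0$, $l\ge ah$, and $l$ is even when $a$ is even. Let $X(l_0)$ be the maximum of $|f_{aa}(l)|$ over admissible pairs with $l\ge l_0$. We show that
$$X(l_0)\le K^{O(J^2)}\big(O_*+X(2l_0)\big).\tag{14}$$

Take an admissible pair with $l_0\le l\le K$. The interval $[l/(8m),\,l/(6m)]$ has length at least $a\lambda^{0.01}/24$. Integers coprime to $a$ have density at least $1/(1+\log_2a)$, and $P_a$ has fewer than $a$ roots. So the interval contains a $j$ coprime to $a$ with $\kappa_{aaj}\ne0$.

Apply the following finite differences to (13), for indices at most $J$ with $a'\ge1$:

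- for each $a'\ne b'$, a difference along $\pm(b',-a',0)$;
- for each $(a',j')$ that is not a multiple of $(a,j)$, a difference along $\pm(2j',0,-a')$.

These $O(J^2)$ differences remove the constant and all terms except those indexed by $(ia,ia,ij)$ with $i\ge1$. The surviving terms depend only on $l'=a(k_1+k_2)+2jk_3$. With suitable signs, the differences act on $l'$ as a product $\nabla$ of forward differences with positive steps. All steps are even if $a$ is even. The total shift in each length is $O(J^3)<m$.

Let $l'\in[l,2l]$, with $l'$ even if $a$ is even. Take $k_2=15m$ and choose $k_1\in[2m,3m]$ with $a(k_1+k_2)\equiv l'\pmod{2j}$. The resulting $k_3$ lies in $[2m,8m]$, so all shifted points stay in the box. The nonzero terms with $i\ge2$ involve only admissible pairs with argument at least $2l$. Therefore
$$|\nabla f_{aa}(l')|\le e^{O(J^2)}\big(O_*+X(2l_0)\big).$$
For $l'>2l$, under the same parity condition, this bound is immediate. Since $f_{aa}$ vanishes beyond $K$, each difference can be undone by summing at most $K+1$ terms. This proves (14).

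Iterating (14) $O(\log K)$ times gives $|Y(\zeta^l\Phi)|\le LO_*$ for all $l\ge h$. The claim follows.

*Step 3: many gadgets.* Each gadget shape has probability $e^{-O(m)}$, and its port takes each label with probability at least $(1-|\theta|)/2$. So we can generate the extensions by first marking each tip independently with some probability $\mu=e^{-O(m)}$. A marked tip receives a gadget with uniform lengths, attached to an independent uniform node of $H$.

Except with probability $o(1)$, a tree with a port has at least $d^{h/2}$ nodes at depth $h$. Each of them roots an independent copy of $\mathcal T_{\ell-h}$. By (F3), $g_t$ is $\zeta^h$ times a tame multiple of the corresponding series for that copy. By (S2), each copy has probability at least $\mu\varepsilon^2/4$ of containing a marked tip with
$$\|\zeta^hg_t\psi_u\|\ge L^{-O(1)}\tau.$$
Since $\mu\varepsilon^2\gg d^{-h/4}$, with high probability at least $N_0=d^{h/4}$ copies contain one. With high probability no port is attached to a seed, so these nodes $u$ are not isolated.

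Choose one such gadget in each of $N_0$ copies, without looking at its lengths. Condition on everything except these $N_0$ triples of lengths. By the claim, the oscillation in each triple exceeds $4\eta\tau$, whatever the other triples are.

*Step 4: anti-concentration.* By (F3), $\hat\psi$ is a sum over nodes $y$ at depth $h$ of $\prod_{x\text{ above }y}(2\zeta q_x)$ times a series that depends only on what lies below $y$. These products are power series in the quantities $q_{y'}-\bar q_{y'}$ at depth $h$, each of which is divisible by $\zeta^{2R}$. So $Y(\hat\psi)$ is a sum of functions that each depend on at most $1+K/(2R)\le\lambda^{0.11}$ of the triples.

We now use Kane's theorem [16]: a polynomial threshold function of degree $k$ in $N_0$ Boolean variables has average sensitivity at most
$$\sqrt{N_0}\,(\log N_0)^{O(k\log k)}\,2^{O(k^2\log k)}.$$
Meka, Nguyen and Vu [17] earlier drew on Kane's work to prove anti-concentration.

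Draw two independent triples for each gadget, and select one by a fair bit. Given the draws, $Y(\hat\psi)$ is a polynomial of degree at most $\lambda^{0.11}$ in the bits. Let $\mathcal A$ be the event $|Y(\hat\psi)-\vartheta|\le\eta\tau$.

Given the selected triples, flipping any one bit changes $Y(\hat\psi)$ by more than $2\eta\tau$ with probability at least $(10m)^{-3}$. On $\mathcal A$, such a flip crosses one of the two thresholds $\vartheta\pm\eta\tau$. Hence
$$\Pr(\mathcal A)\,N_0\,(10m)^{-3}\le2\sqrt{N_0}\,e^{\lambda^{0.23}}.$$
Since $\log N_0=\Theta(\lambda^{0.84})$, we conclude that $\Pr(\mathcal A)=o(1)$. ∎
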